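\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CB}{\mathcal{C}_{\mathcal{B}}}
\newcommand{\CS}{\mathcal{C}_{\mathcal{S}}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\tod}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
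\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Asymptotic Normality in Regression Discontinuity Designs with Covariates under a Necessary and Sufficient Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the local polynomial regression discontinuity estimator with a fixed number of linearly included covariates. Existing proofs of its asymptotic normality require finite variances, or higher moments, of the outcome and of all covariates. We show that neither has to have any moment. If the conditional distribution of the data depends smoothly on the running variable, the estimator is asymptotically normal at rate $\sqrt{nh}$ if and only if the outcome minus some linear combination of the covariates has a finite variance on both sides of the cutoff. If this fails, no centering makes the rescaled estimator tight. Sufficiency follows from a general theorem which, for bounded kernels, contains the main theorem of Kramer and Krei\ss{} (2023). It also covers data-driven bandwidths and a jump in the density of the running variable, and it shows that the usual standard error remains consistent. Finally, we show that smoothness of the conditional mean of a covariate is no longer enough once its variance is infinite.

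\medskip
\noindent\textbf{Keywords:} Regression discontinuity design, covariate adjustment, heavy tails, central limit theorem, leverage
\end{abstract}

\section{Introduction}

In a sharp regression discontinuity design (RDD), a unit is treated exactly if its running variable reaches a known cutoff, and the jump of the mean outcome at this point measures the effect of the treatment. \citet{HTV01} established identification and local linear estimation of the jump. Bandwidth choice is treated by \citet{IK12}, and confidence intervals that account for the smoothing bias are constructed by \citet{CCT14} and \citet{AK18a}.

Applied work commonly adds pre-treatment covariates to the local regression. \citet{CCFT19} proved that the resulting estimator is asymptotically normal if the outcome and the covariates have four conditional moments. \citet{KK23} asked how little has to be assumed for this conclusion. Their Theorem 1 needs no potential outcomes and holds whenever $h\to0$ and $nh\to\infty$. It requires four moments of the covariates, $2+\delta$ moments of the regression error, and three derivatives of the conditional means and of the density of the running variable. More recently, \citet{MSY26} stated the limit theorem under $2+\delta$ moments of the outcome and the covariates.

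Finite variances are built into these arguments. The estimator can be written as $\hat\tau_Y-\hat\tau_Z^\top\hat\gamma$, where $\hat\tau_Y$ and $\hat\tau_Z$ are the estimated jumps of the outcome $Y$ and of the covariates $Z$. One shows that $\hat\tau_Z$ converges at the usual rate and that $\hat\gamma$ converges to a population regression coefficient. Covariates such as wealth, firm size or population are, however, often modelled by distributions with infinite variance. Then $\hat\tau_Z$ converges slowly or diverges, and the covariance matrix that defines the population coefficient does not exist.

In this paper we determine which moment condition the estimator really needs. We leave the estimator unchanged and prove three results. First, it is asymptotically normal with a consistent standard error if the covariates are the sum of two unobserved parts. One has a finite variance and a smooth conditional mean. The other has a smooth conditional distribution and arbitrarily heavy tails, which need not be regularly varying. The outcome needs a second moment only after adjustment (Theorem~\ref{thm:clt}). Second, we bound the concentration of the estimator around any point, assuming essentially only that the conditional distributions converge weakly at the cutoff (Theorem~\ref{thm:lower}). Third, the two results match. For smooth conditional distributions, asymptotic normality at rate $\sqrt{nh}$ holds if and only if
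\[
Y-Z^\top\gamma\ \text{ has a finite variance on both sides of the cutoff for some }\gamma
\]
(Theorem~\ref{thm:iff}). Throughout, the distribution of the data and the number of covariates are fixed. Necessity refers to the rate $\sqrt{nh}$, and we do not study limits at slower rates.

Other work on covariates in RDDs proceeds in different directions. \citet{FH19} smooth over the covariates, and \citet{KR23} and \citet{AOS21} select among many of them. \citet{NOR21} subtract cross-fitted, possibly nonlinear adjustments. From them we take the idea of requiring smoothness of the distribution of a covariate and not only of its mean. Uniformity in the bandwidth is studied by \citet{AK18b}. In randomized experiments, \citet{CKW26} describe the limits of studentized statistics when a few units dominate the variation of the outcome. Our main tool comes from numerical linear algebra: \citet{CLMMPS15} showed that all leverage scores of any matrix can be made small by shrinking only a few rows. We prove a variant of their lemma from a fixed point equation of the kind that defines the scatter estimators of \citet{M76}.

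Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} contains the assumptions, the three theorems with their proofs, and some consequences. The proofs rest on five propositions, which are established one by one in Section~\ref{sec:props}. Supporting lemmas are collected in the appendices.

\section{Setup and Notation}\label{sec:setup}

We observe independent copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, of an outcome $Y\in\R$, a running variable $X\in\R$ and covariates $Z\in\R^p$, $p\ge0$. The treatment indicator is $T=\one(X\ge0)$. We write $\mu_A(x)=\E(A\mid X=x)$, $\sigma^2_{AB}(x)=\operatorname{Cov}(A,B\mid X=x)$ and $\sigma_A^2=\sigma^2_{AA}$, computed from a fixed version of the conditional distribution. Subscripts $+$ and $-$ denote limits at zero from the right and from the left. The symbol $|\cdot|$ is the Euclidean norm, for matrices the Frobenius norm, $\preceq$ is the positive semidefinite order, $e_j$ is the $j$-th unit vector, and $\Phi$ is the standard normal distribution function.

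Fix a polynomial order $\ell\ge1$, where $\ell=1$ is the local linear case, and let
\[
v(u)=\big(1,\ \one(u\ge0),\ u,\ u\one(u\ge0),\ \dots,\ u^\ell,\ u^\ell\one(u\ge0)\big)^\top .
\]
The functions $\pi=v^\top\theta$ form the space $\cP$ of piecewise polynomials, and $\pi_+-\pi_-=e_2^\top\theta$. Given a kernel $K$ and a bandwidth $b>0$, set $k_i=K(X_i/b)$, $V_i=v(X_i/b)$, $R_i=(V_i^\top,Z_i^\top)^\top$ and
\[
\ip{A}{B}=\frac1{nb}\sum_{i=1}^nk_iA_iB_i,\qquad \|A\|^2=\ip{A}{A},\qquad G=\ip{R}{R^\top}.
\]
The dependence on $b$ is shown by a subscript only where needed.

\begin{definition}[Estimator and standard error]
Let $\hat\beta=(\hat\theta,\hat\gamma)=G^{-1}\ip{R}{Y}$ be the minimizer of $\|Y-R^\top\beta\|$. The covariate-adjusted estimator and its sandwich variance estimator \citep{W80} are
\[
\hat\tau_b=e_2^\top\hat\beta,\qquad
\hat\cS_b^2=\frac1{nb}\sum_{i=1}^nk_i^2\big(e_2^\top G^{-1}R_i\big)^2\big(Y_i-R_i^\top\hat\beta\big)^2 .
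\]
\end{definition}

They may be defined arbitrarily if $G$ is singular. We will see that the probability of this event tends to zero. Two more notions are needed to state the assumptions.

\begin{definition}[Smoothness at the cutoff]
A function $m$ with values in a normed space \emph{has an expansion} if there are coefficients $m^{(j)}_\pm$ such that
\[
m(x)=\sum_{j=0}^{\ell+1}m_\pm^{(j)}\frac{x^j}{j!}+o(|x|^{\ell+1})\qquad\text{as }x\to0\pm .
\]
It is \emph{balanced} if $m(x)=\sum_{j=0}^{\ell}m_\pm^{(j)}x^j/j!+O(|x|^{\ell+1})$ and $m_+=m_-$.
\end{definition}

\begin{definition}[Local uniform integrability]
A random variable $A$ is \emph{locally uniformly integrable} (l.u.i.) if
\[
\lim_{M\to\infty}\limsup_{x\to0}\E\big(|A|\one(|A|>M)\mid X=x\big)=0 .
\]
\end{definition}

Sums of l.u.i.\ variables, and variables dominated by them for $X$ near zero, are l.u.i.

\section{Asymptotic Normality and Its Converse}\label{sec:main}

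We first list the assumptions, then state and prove the theorems, and finally discuss what they imply.

\subsection{Assumptions}\label{sec:ass}

The first three assumptions are in force throughout.

\begin{assumption}[Kernel]\label{a:K}
The kernel $K$ is a bounded, symmetric probability density that vanishes outside $[-1,1]$.
\end{assumption}

\begin{assumption}[Bandwidth]\label{a:h}
The non-random sequence $h=h_n$ satisfies $h\to0$ and $N:=nh\to\infty$. The bandwidth in use is $\hat h$. Either $\hat h=h$, or $K$ has bounded variation and $\hat h$ is any positive random variable with $\hat h/h\toP1$.
\end{assumption}

Thus $\hat h$ may be computed from the same sample. The uniform, triangular and Epanechnikov kernels have bounded variation.

\begin{assumption}[Density]\label{a:f}
Near zero, $X$ has a density $f$ with limits $f_+,f_-\in(0,\infty)$.
\end{assumption}

The two limits may differ. We put $f_0(u)=f_+$ for $u\ge0$ and $f_0(u)=f_-$ for $u<0$. The next two assumptions are those of the central limit theorem.

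\begin{assumption}[Covariates]\label{a:Z}
We can write $Z=U+W$ with possibly unobserved and dependent random vectors $U$ and $W$ that have the following properties.
\begin{enumerate}
\item[(a)] $|U|^2$ is l.u.i., $\mu_U$ is balanced, and $\sigma^2_{U\pm}$ exist.
\item[(b)] There is a probability measure $Q$ such that, for small $x\neq0$, the distribution of $W$ given $X=x$ has a $Q$-density $q_x$. The map $x\mapsto q_x\in L^2(Q)$ is balanced with $q_+=q_-=1$.
\item[(c)] Let $\cL=\{\gamma\in\R^p:\int(w^\top\gamma)^2\,Q(dw)<\infty\}$. Then $W$ takes values in $\cL^\perp$, and $\sigma^2_{U+}+\sigma^2_{U-}$ is positive definite on $\cL$.
\end{enumerate}
\end{assumption}

The first half of (c) says that all directions with finite variance are assigned to $U$. The setting of the earlier literature is $W=0$ and $\cL=\R^p$. Part (b) does not restrict the tails of $W$. It holds for every $W$ that is independent of $X$, and also for a Pareto variable whose tail index is a smooth positive function of $X$. Neither the decomposition nor $\cL$ has to be known.

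\begin{assumption}[Adjusted outcome]\label{a:Y}
There is $\tilde\gamma\in\R^p$ such that, for $\Yt=Y-Z^\top\tilde\gamma$, the variable $\Yt^2$ is l.u.i., $\mu_{\Yt}$ has an expansion, $\sigma^2_{\Yt\pm}$ and $\sigma^2_{U\Yt\pm}$ exist, and
\begin{equation}\label{eq:orth}
f_+\sigma^2_{U\Yt+}+f_-\sigma^2_{U\Yt-}\in\cL^\perp .
\end{equation}
\end{assumption}

Condition \eqref{eq:orth} serves to single out $\tilde\gamma$, since by Assumption~\ref{a:Z}(c) it can always be achieved by adding an element of $\cL$. For $W=0$ and $f_+=f_-$ it gives the familiar coefficient $(\sigma^2_{Z+}+\sigma^2_{Z-})^{-1}(\sigma^2_{ZY+}+\sigma^2_{ZY-})$. Our target is
\[
\tau=\mu_{\Yt+}-\mu_{\Yt-}.
\]
If $Y$ is l.u.i., this is the usual parameter $\mu_{Y+}-\mu_{Y-}$. Indeed, $W^\top\tilde\gamma=Y-\Yt-U^\top\tilde\gamma$ is then l.u.i.\ and has the same limit distribution from both sides, so its conditional mean does not jump, and neither does $\mu_U$. Even if $Y$ has no mean, $\tau=\E(Y(1)-Y(0)\mid X=0)$ whenever there are potential outcomes for which $\E(Y(t)-Z^\top\tilde\gamma\mid X=x)$ is continuous at zero.

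The converse uses the following assumption in place of Assumptions~\ref{a:Z} and~\ref{a:Y}.

\begin{assumption}[Limit distributions]\label{a:weak}
As $x\to0\pm$, the distribution of $(Y,Z)$ given $X=x$ converges weakly to a probability measure $P_\pm$. Both limits have the same $Z$-marginal $P_Z$, which is not concentrated on an affine hyperplane.
\end{assumption}

The last assumption describes the class in which we obtain an equivalence.

\begin{assumption}[Smooth distribution]\label{a:smooth}
There is a function $m$ with values in $\R^{1+p}$ that has an expansion with $m_\pm=0$ such that, for small $\pm x>0$, the distribution of $(Y^\circ,Z^\circ)=(Y,Z)-m(X)$ given $X=x$ has a $P_\pm$-density $g_x$. The densities $g_x$ are uniformly bounded, and on each side $x\mapsto g_x\in L^2(P_\pm)$ has an expansion with limit $1$.
\end{assumption}

This is not a moment condition. Taking $g_x=1$ shows that every pair $P_\pm$ as in Assumption~\ref{a:weak} can occur.

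\subsection{Main Theorems}\label{sec:thms}

\begin{definition}[Bias and variance]
With $\bar v(u)=(1,u,\dots,u^\ell)^\top$, let $K^*(u)=K(u)\,e_1^\top\big(\int_0^1K\bar v\bar v^\top\big)^{-1}\bar v(u)$ be the equivalent kernel \citep{FG96}. Set $\CB=\int_0^1K^*(u)u^{\ell+1}du$, $\CS=\int_0^1K^*(u)^2du$ and
\[
\cB=\frac{\CB}{(\ell+1)!}\Big(\mu^{(\ell+1)}_{\Yt+}+(-1)^\ell\mu^{(\ell+1)}_{\Yt-}\Big),\qquad
\cS^2=\CS\bigg(\frac{\sigma^2_{\Yt+}}{f_+}+\frac{\sigma^2_{\Yt-}}{f_-}\bigg).
\]
\end{definition}

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{a:K}--\ref{a:Y} hold. Then $\hat\gamma_{\hat h}\toP\tilde\gamma$, and the following statements are true.
\begin{enumerate}
\item[(a)] There are random variables $\cB_n\toP\cB$ such that
\[
\sqrt{n\hat h}\,\big(\hat\tau_{\hat h}-\tau-\hat h^{\ell+1}\cB_n\big)\tod\mathcal N(0,\cS^2).
\]
\item[(b)] If $nh^{2\ell+3}=O(1)$, one can take $\cB_n=\cB$, and $\hat\cS^2_{\hat h}\toP\cS^2$.
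\item[(c)] If $W=0$, $\hat h=h$ and $\E(|Z|^4+|Z|^2\Yt^2\mid X=x)$ is bounded near zero, one can take $\cB_n$ non-random, however slowly $h$ tends to zero.
\end{enumerate}
\end{theorem}

In the next theorem, a variable that is not square integrable has variance $\infty$, and $t/\infty=0$, $t/0=\infty$.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{a:K}--\ref{a:f} and~\ref{a:weak} hold, and define
\[
\cS_*^2=\CS\inf_{\gamma\in\R^p}\bigg(\frac{\Var_{P_+}(Y-Z^\top\gamma)}{f_+}+\frac{\Var_{P_-}(Y-Z^\top\gamma)}{f_-}\bigg)\in[0,\infty].
\]
Then, for every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_{y\in\R}\ \IP\big(\sqrt{nh}\,|\hat\tau_h-y|\le t\big)\le2\Phi(t/\cS_*)-1 .
\]
\end{theorem}

\begin{theorem}\label{thm:iff}
Let Assumptions~\ref{a:K}--\ref{a:f}, \ref{a:weak} and~\ref{a:smooth} hold, and let $nh^{2\ell+3}=O(1)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $Y-Z^\top\gamma\in L^2(P_+)\cap L^2(P_-)$ for some $\gamma\in\R^p$.
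\item[(ii)] For some constants $y_n$, the sequence $\sqrt{nh}(\hat\tau_h-y_n)$ converges in distribution to a possibly degenerate normal distribution.
\item[(iii)] For some constants $y_n$, the sequence $\sqrt{nh}(\hat\tau_h-y_n)$ has a tight subsequence.
\end{enumerate}
If they hold, then so do Assumptions~\ref{a:Z} and~\ref{a:Y}. If in addition $f_+=f_-$, then $\cS=\cS_*$.
\end{theorem}

The idea behind Theorem~\ref{thm:clt} is to measure all errors in the random geometry of $G$, so that a population version of this matrix is never needed. The price of estimating $\tilde\gamma$ is then a product of two factors. One is the imbalance of the covariates relative to their empirical size, which has the usual order whatever their tails are. The other is the empirical projection of the adjusted residual on the regressors, which tends to zero.

We fix some notation for all proofs. If $\hat h=h$, and in everything that concerns Theorem~\ref{thm:lower}, let $\cH=\{h\}$. Otherwise let $\cH=[h/\lambda,\lambda h]$ with a constant $\lambda\in(1,2]$. There are $c_0>0$ and a symmetric Borel set $J\subset[-1,1]$ of positive measure such that
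\begin{equation}\label{eq:J}
K(x/b)\ge c_0\one(x/h\in J)\qquad\text{for all }x\in\R,\ b\in\cH .
\end{equation}
In the first case, take $J=\{K\ge c_0\}$. In the second case, $K$ has a continuity point $u_0\in(0,1)$ with $K(u_0)>0$, and we take small intervals around $\pm u_0$ and $\lambda$ close to one. Note that $\IP(\hat h\in\cH)\to1$. \emph{All limits and orders below are uniform in $b\in\cH$}, and $n$ is large. Positive constants $c,C$ may change from line to line and depend neither on $n$ nor on $b$.

The matrix $\Gamma_b=\int K(u)v(u)v(u)^\top f(ub)\,du$ converges to the positive definite matrix $\Gamma_0=\int Kvv^\top f_0$. Let $a_b=e_2^\top\Gamma_b^{-1}v\in\cP$ for $b\ge0$, and write $a=a_b(X/b)$. By construction,
\begin{equation}\label{eq:repro}
\int K(u)a_b(u)\pi(u)f(ub)\,du=\int Ka_0\pi f_0=\pi_+-\pi_-\qquad\text{for all }\pi\in\cP .
\end{equation}
This property determines $a_0$ within $\cP$. Hence
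\begin{equation}\label{eq:a0}
K(u)a_0(u)=K^*(u)/f_+,\qquad K(-u)a_0(-u)=-K^*(u)/f_-\qquad(u>0).
\end{equation}
Under Assumption~\ref{a:Y}, let $r=\Yt-\sum_{j\le\ell}\mu^{(j)}_{\Yt\pm}X^j/j!$, where the sign is that of $X$. Then $r^2$ is l.u.i., and $Y=R^\top\tilde\beta+r$ for a vector $\tilde\beta=(\tilde\theta_b,\tilde\gamma)$ with $e_2^\top\tilde\beta=\tau$. Finally, set
\[
d=\ip{a}{R}-e_2,\qquad\cE=\{\beta:\|R^\top\beta\|\le1\},\qquad\delta_n=N^{-1/2}+h^{\ell+1}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Proposition~\ref{p:design}, $G$ is invertible with probability tending to one, and $G^{-1}=O_P(1)$. We have $\hat\beta-\tilde\beta=G^{-1}\ip{R}{r}$, so Proposition~\ref{p:orth} gives
\begin{equation}\label{eq:fit}
\|R^\top(\hat\beta-\tilde\beta)\|=\sup_{\beta\in\cE}\ip{R^\top\beta}{r}=o_P(1).
\end{equation}
In particular, $\hat\gamma\toP\tilde\gamma$. As $a$ is a linear combination of the regressors, the normal equations imply $\ip{a}{r-R^\top(\hat\beta-\tilde\beta)}=0$. This can be rewritten as
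\begin{equation}\label{eq:identity}
\hat\tau_b-\tau=\ip{a}{r}-d^\top(\hat\beta-\tilde\beta).
\end{equation}
By Proposition~\ref{p:balance} and \eqref{eq:fit}, the last term is $o_P(\delta_n)$. Therefore $\hat\tau_{\hat h}-\tau=\ip{a}{r}_{\hat h}+\varrho_n\delta_n$ with $\varrho_n\toP0$. Part (a) follows from Proposition~\ref{p:clt} with $\cB_n=\cB(\hat h)+\varrho_n(h/\hat h)^{\ell+1}$.

In (b) we have $\sqrt N\delta_n=O(1)$, and the first claim follows. For the second, put $\hat a=e_2^\top G^{-1}R$ and $\hat r=Y-R^\top\hat\beta$. The difference $a-\hat a$ is a linear combination of the regressors with $\ip{a-\hat a}{R}=d$. Thus
\[
\|a-\hat a\|=\sup_{\beta\in\cE}d^\top\beta=O_P(N^{-1/2}),\qquad
\max_i\sqrt{k_i}\,|\hat a_i|\le C+\sqrt{nb}\,\|a-\hat a\|=O_P(1).
\]
Moreover, $\max_i\sqrt{k_i}\,|r_i|=o_P(\sqrt N)$, because for every $\eta>0$
\[
n\IP\big(r^2>\eta N,\ |X|\le2h\big)\le\frac C\eta\sup_{0<|x|\le2h}\E\big(r^2\one(r^2>\eta N)\mid X=x\big)\to0 .
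\]
Since $\hat\cS_b=\|\sqrt k\,\hat a\hat r\|$, these bounds and \eqref{eq:fit} yield
\[
\big|\hat\cS_b-\|\sqrt k\,ar\|\big|\le\max_i\sqrt{k_i}\,|\hat a_i|\;\|\hat r-r\|+\max_i\sqrt{k_i}\,|r_i|\;\|\hat a-a\|=o_P(1).
\]
Lemma~\ref{l:lln}(iii), applied to $r^2$ and the entries of $K^2vv^\top$, and \eqref{eq:a0} show that $\|\sqrt k\,ar\|^2\toP\cS^2$.

In (c), Lemma~\ref{l:lln}(ii) shows that $G$, $d$ and $\ip{R}{r}$ differ from their expectations by $O_P(N^{-1/2})$. Here $\cL=\R^p$. The computations in the proofs of Propositions~\ref{p:design}--\ref{p:orth} show that $\E G$ has a positive definite limit, $\E d=O(h^{\ell+1})$ and $\E\ip{R}{r}\to0$. Hence
\[
d^\top(\hat\beta-\tilde\beta)=d^\top G^{-1}\ip{R}{r}=(\E d)^\top(\E G)^{-1}\E\ip{R}{r}+o_P(N^{-1/2}).
\]
The first term on the right is non-random and $o(h^{\ell+1})$. Now use \eqref{eq:identity} and Proposition~\ref{p:clt}.
\end{proof}

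\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\cS_*>0$. Let $0<s<\cS_*$ and $\eta>0$, and take the representation from Proposition~\ref{p:lower}. Suppose that its remainder, which does not depend on $y$, is at most $\eta$ in absolute value. Then $\sqrt N|\hat\tau_h-y|\le t$ implies
\[
\big|\Xi_n-\sqrt N(y-\bar\tau_n)/\sigma_n\big|\le t/s+\eta .
\]
This confines $\Xi_n$ to an $\cF_n$-measurable interval. Among intervals of a given length, the centered one has the largest standard normal probability. Conditioning on $\cF_n$, we see that the limes superior in the theorem is at most $2\Phi(t/s+\eta)-1$. Let $\eta\downarrow0$ and $s\uparrow\cS_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (ii) implies (iii). If (i) fails, then $\cS_*=\infty$ and Theorem~\ref{thm:lower} excludes (iii). It remains to derive Assumptions~\ref{a:Z} and~\ref{a:Y} from (i), since (ii) then follows from Theorem~\ref{thm:clt}(b).

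Let $A$ and $B$ be functions of $(Y^\circ,Z^\circ)$ that belong to $L^2(P_+)\cap L^2(P_-)$. Then $A^2$ is l.u.i.\ because $g_x$ is bounded. The function $\mu_A(x)=\int Ag_x\,dP_\pm$ has an expansion because it is a continuous linear functional of $g_x$. Dominated convergence gives $\sigma^2_{AB\pm}=\operatorname{Cov}_{P_\pm}(A,B)$. These properties persist if linear combinations of the entries of $m(X)$ are added to $A$ and $B$.

Let $\Pi$ be the orthogonal projection on the subspace $\{\gamma:z^\top\gamma\in L^2(P_Z)\}$. Put $W=(I-\Pi)Z^\circ$ and $U=Z-W$, and let $Q$ be the image of $P_Z$ under $I-\Pi$. Then $\cL$ is the range of $\Pi$. The preceding paragraph gives Assumption~\ref{a:Z}(a), and (c) holds because $P_Z$ is not concentrated on a hyperplane. The density $q_x$ is the conditional expectation of $g_x$ given $(I-\Pi)z$ under $P_\pm$. This operation is a linear contraction from $L^2(P_\pm)$ to $L^2(Q)$ that preserves constants, so (b) holds.

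The vectors with property (i) form a coset of $\cL$. Let $\tilde\gamma$ minimize the strictly convex quadratic function $f_+\Var_{P_+}(Y-Z^\top\gamma)+f_-\Var_{P_-}(Y-Z^\top\gamma)$ over this coset. The first order condition is \eqref{eq:orth}, and the other parts of Assumption~\ref{a:Y} follow from the second paragraph. If $f_+=f_-$, then $\tilde\gamma$ also attains the infimum that defines $\cS_*$.
\end{proof}

\subsection{Consequences}

\subsubsection{Comparison with the Finite Variance Case}

For bounded kernels, Theorem~\ref{thm:clt}(c) with $\ell=1$ contains Theorem 1 of \citet{KK23}. Their Assumption 6, used for a single $n$, bounds the conditional means of $|Z|^4$, $|Z|^2\Yt^2$ and $|\Yt|^{2+\min(\delta,2)}$ near zero. So $|Z|^2$ and $\Yt^2$ are l.u.i. The remaining parts of our Assumptions~\ref{a:f}--\ref{a:Y} follow, with $W=0$, from their Assumptions 3--5 and the existence of the limits $\sigma^2_{\Yt\pm}$ in their statement. Our constants $\CB$ and $\CS$ then equal theirs. We use fourth moments for one purpose only, namely to obtain a non-random centering when the bias dominates the standard deviation.

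\subsubsection{Discussion of Variance}

Suppose that $f_+=f_-$ and that $Y^2$ is l.u.i.\ in Theorem~\ref{thm:clt}. Then $W^\top\tilde\gamma$ has a bounded conditional second moment, so $\tilde\gamma\in\cL$ by Fatou's lemma. Hence $Y=\Yt+U^\top\tilde\gamma$, and \eqref{eq:orth} gives
\[
\sigma^2_{Y+}+\sigma^2_{Y-}=\sigma^2_{\Yt+}+\sigma^2_{\Yt-}+\tilde\gamma^\top(\sigma^2_{U+}+\sigma^2_{U-})\tilde\gamma .
\]
The finding of \citet{KR23} and \citet{KK23} that adjustment does not increase the asymptotic variance thus extends to covariates without moments. Only the directions in $\cL$ contribute to the gain. A single covariate with $\cL=\{0\}$ changes neither $\cB$ nor $\cS$, however well it predicts such an outcome, and it has to be transformed to be of use.

Matters are different if the outcome is heavy-tailed. Let $Y=Z+\tau T+\varepsilon$, where $X$, the Cauchy variable $Z$ and the standard normal variable $\varepsilon$ are independent. By Theorem~\ref{thm:iff}, the estimator attains the rate $\sqrt{nh}$ with the covariate and does not attain it without.

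If the density jumps, adjustment can do harm. Let $Z$ be standard normal and independent of $X$, let $Y=TZ$ and $f_+=3f_-$. Then $\tilde\gamma=3/4$ and $\cS^2=7\CS/(12f_-)$, compared with $\CS/(3f_-)$ without the covariate. This parallels the observation of \citet{F08} for experiments with unequal group sizes.

\subsubsection{Discussion of Inference}

If $\cS>0$ and $nh^{2\ell+3}\to0$, Theorem~\ref{thm:clt}(b) shows that
\[
\hat\tau_{\hat h}\pm\Phi^{-1}(1-\alpha/2)\,\hat\cS_{\hat h}\big/\sqrt{n\hat h}
\]
covers $\tau$ with probability tending to $1-\alpha$. For $\ell=2$ this permits bandwidths of order $n^{-1/5}$, in the spirit of \citet{CCT14}. No tail index has to be estimated and no observation has to be trimmed. The sensitivity analysis of \citet{KK23} relies only on such a studentized limit. It is therefore also available if manipulation of the running variable makes $f$ jump, as it does in the model of \citet{GRR20}.

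\subsubsection{Discussion of the Balance Condition}

Assumption~\ref{a:Z} requires a smooth mean of $U$ but a smooth distribution of $W$. The following example shows that a smooth mean is not enough under any moment of order less than two.

\begin{example}
Let $K$ and $h$ satisfy Assumptions~\ref{a:K} and~\ref{a:h} with $nh^{2\ell+3}=O(1)$. There is a distribution with $p=1$, $X$ uniform on $[-1,1]$, $|Y|=1$, $\mu_Y\equiv\mu_Z\equiv0$ and $\sup_x\E(|Z|^\alpha\mid X=x)<\infty$ for all $0<\alpha<2$, such that $\sqrt{nh}\,\hat\tau_h\toP\infty$ along a subsequence.
\end{example}

\begin{proof}
Let $X$, a random sign $Y$ and Bernoulli variables $B_j$ with success probabilities $p_j$ be independent. Put $\eta_j=m_j(B_j/p_j-1)$ and $Z=Y+T\sum_{j\ge1}\eta_j$. We choose $m_j,p_j>0$ and sample sizes $n_j$ recursively, starting from $n_0=N_0=1$.

Suppose that this has been done for all indices below $j$. Theorem~\ref{thm:clt} applies to the bounded covariate $Z^{[j]}=Y+T\sum_{l<j}\eta_l$, with $\tau=\cB=0$ and $\tilde\gamma=\gamma_j:=2/(2+\sum_{l<j}\Var\eta_l)$. So there is $C_j$ such that, for all large $n$ and with probability at least $1-2^{-j}$, the fit with this covariate is unique and satisfies
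\[
\sqrt{nh}\,|\hat\tau_h^{[j]}|\le C_j,\qquad\hat\gamma^{[j]}\ge\gamma_j/2 .
\]
Take such an $n_j>n_{j-1}$ with $N_j:=n_jh_{n_j}\ge N_{j-1}$, and set $p_j=2^{-j}/N_j$ and $m_j=2(C_j+j)/(\gamma_j\sqrt{N_j})$. For $\alpha=2-1/j$, the $L^\alpha$-norm of $\eta_j$ is at most $2m_jp_j^{1/\alpha-1}$. This is a multiple of $N_j^{1/2-1/\alpha}$, so it is below $2^{-j}$ if $n_j$ is chosen large enough. Then $\sum_jm_j<\infty$, and $\sum_j\eta_j$ converges almost surely and in every $L^\alpha$, $1\le\alpha<2$, to a variable with mean zero.

In a sample of size $n_j$, the probability that some unit with $|X_i|\le h$ has $B_l=1$ for some $l\ge j$ is at most $N_j\sum_{l\ge j}p_l\le2^{1-j}$. If there is no such unit, then $Z_i=Z_i^{[j]}-T_i\sum_{l\ge j}m_l$ for all units with positive weight. Hence, with probability at least $1-3\cdot2^{-j}$,
\[
\hat\tau_h=\hat\tau_h^{[j]}+\hat\gamma^{[j]}\sum_{l\ge j}m_l\ge j/\sqrt{N_j}.\qedhere
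\]
\end{proof}

\section{Statements Used in the Theorems}\label{sec:props}

In Sections~\ref{sec:design}--\ref{sec:lead} we work under Assumptions~\ref{a:K}--\ref{a:Y}. We write $\beta=(\theta,\gamma)$ and let $\gamma^\perp$ be the projection of $\gamma$ on $\cL^\perp$, so that $W^\top\gamma=W^\top\gamma^\perp$. By Assumption~\ref{a:Z}(b), the conditional distribution of $W$ converges to $Q$ in total variation. If $A^2$ is l.u.i., the bound $A^2\one(|W|>M)\le A^2\one(A^2>L)+L\one(|W|>M)$ for large $L$ and Lemma~\ref{l:lln}(i) therefore give
\begin{equation}\label{eq:tail}
\lim_{M\to\infty}\limsup_{n\to\infty}\E\sup_{b\in\cH}\|A\one(|W|>M)\|^2=0 .
\end{equation}

\subsection{Bounding the Design Matrix}\label{sec:design}

The matrix $G$ need not converge. We show that it is bounded from below and that it diverges in the directions with infinite variance.

\begin{proposition}\label{p:design}
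With probability tending to one, $\sup_{\beta\in\cE}|\beta|\le C$ and $\sup_{\beta\in\cE}\|W^\top\gamma\|\le C$. Moreover, $\sup_{\beta\in\cE}|\gamma^\perp|=o_P(1)$.
\end{proposition}

\begin{proof}
Let $\Lambda_n$ be the infimum of $\|W^\top\gamma\|$ over $b\in\cH$ and unit vectors $\gamma\in\cL^\perp$, with $\inf\emptyset=\infty$. For each $L$, the open sets $\{\gamma:\int_{|w|\le M}(w^\top\gamma)^2dQ>L\}$ increase in $M$ and cover the unit sphere of $\cL^\perp$. By compactness, one of them covers it. Since Lemma~\ref{l:lln}(iii) gives
\[
\ip{W}{W^\top}\succeq\ip{W\one(|W|\le M)}{W^\top}\toP\frac{f_++f_-}2\int_{|w|\le M}ww^\top dQ,
\]
we conclude that $\Lambda_n\toP\infty$.

By the same lemma, the matrix of the quadratic form $\|V^\top\theta+U^\top\gamma\|^2$ converges to that of
\[
\int K\big(v^\top\theta+\mu_{U+}^\top\gamma\big)^2f_0+\tfrac12\gamma^\top\big(f_+\sigma^2_{U+}+f_-\sigma^2_{U-}\big)\gamma .
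\]
This form is positive definite on $\R^{2\ell+2}\times\cL$. Thus, with probability tending to one, $\|1\|\le C$ and
\[
c|\beta|-C|\gamma^\perp|\le\|V^\top\theta+U^\top\gamma\|\le C|\beta|\qquad\text{for all }\beta .
\]
On this event, every $\beta\in\cE$ satisfies
\begin{equation}\label{eq:perp}
\|W^\top\gamma\|\le1+C|\beta|,\qquad|\gamma^\perp|\le(1+C|\beta|)/\Lambda_n .
\end{equation}
Next, we use the identity
\[
V^\top\theta+U^\top\gamma=(R^\top\beta-W^\top\gamma^\perp)\one(|W|\le M)+(V^\top\theta+U^\top\gamma)\one(|W|>M).
\]
With $\eta_M=\sup_b\|(|V|+|U|)\one(|W|>M)\|$ and constants that do not depend on $M$, it implies for $\beta\in\cE$ that
\[
c|\beta|\le1+\eta_M|\beta|+C(1+M)(1+C|\beta|)/\Lambda_n .
\]
The vector $V$ is bounded on the support of the kernel. By \eqref{eq:tail}, we can therefore fix $M$ such that $\limsup_n\IP(\eta_M>c/3)$ is arbitrarily small. For fixed $M$, the last term is at most $1+c|\beta|/3$ with probability tending to one. Hence $\sup_{\cE}|\beta|\le6/c$ with probability tending to one. The other claims follow from \eqref{eq:perp}.
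\end{proof}

\subsection{Balance of the Covariates}

This is the central step. A few units may dominate every sum that involves $W$. We condition on $W$, shrink these units, and use the randomness of the running variable.

\begin{proposition}\label{p:balance}
We have $\sup_{\beta\in\cE}|d^\top\beta|=O_P(\delta_n)$.
\end{proposition}

\begin{proof}
Write
\[
d^\top\beta=(\ip{a}{V}-e_2)^\top\theta+\ip{a}{U}^\top\gamma+\ip{a}{W^\top\gamma}.
\]
By \eqref{eq:repro}, $\E\ip{a}{V}=e_2$ and, as $\mu_U$ is balanced, $\E\ip{a}{U}=O(h^{\ell+1})$. By Lemma~\ref{l:lln}(ii), both averages are within $O_P(N^{-1/2})$ of their means. In view of Proposition~\ref{p:design}, it remains to prove that, uniformly in $\gamma\in\R^p$,
\begin{equation}\label{eq:selfnorm}
|\ip{a}{W^\top\gamma}|\le O_P(\delta_n)\big(|\gamma|+\|W^\top\gamma\|\big).
\end{equation}

\emph{Step 1: Conditioning and shrinking.} Take $\cW_n$, $\chi_n$ and $c_1$ from Lemma~\ref{l:cond}. Split the units with $|X_i|\le2h$ into the set $\cI$ of those with $W_i\in\cW_n$ and the set $\cI'$ of the others. Let $\cF$ be generated by $\cI\cup\cI'$ and $(W_i)_{i\in\cI\cup\cI'}$. Given $\cF$, the variables $X_i$, $i\in\cI$, are independent, with the conditional distributions considered in Lemma~\ref{l:cond}. Part (iii) of that lemma gives
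\begin{equation}\label{eq:few}
\#\cI'+\sum_{i\in\cI}\chi_n(W_i)^2=O_P(Nh^{2\ell+2}).
\end{equation}
Fix $\kappa>0$ and apply Lemma~\ref{l:shrink} to $(W_i)_{i\in\cI}$. This yields $\cF$-measurable weights $\phi_i$, a matrix $\Sigma$ and vectors $\xi_i=\sqrt{\phi_i}\,\Sigma^{-1/2}W_i$ with
\[
\sum_{i\in\cI}\xi_i\xi_i^\top=I-\Sigma^{-1},\qquad|\xi_i|^2\le\kappa,\qquad\sum_{i\in\cI}(1-\phi_i)\le p/\kappa .
\]
Set $\phi_i=0$ for $i\in\cI'$ and $\zeta=\sum_{i\in\cI}k_ia_i\xi_i$. Then
\[
nb\,\ip{a}{W^\top\gamma}=\sum_{i\in\cI\cup\cI'}k_ia_i\big(1-\sqrt{\phi_i}\big)W_i^\top\gamma+\zeta^\top\Sigma^{1/2}\gamma .
\]
Since $k_ia_i^2\le C$ and $(1-\sqrt{\phi_i})^2\le1-\phi_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split}
nb\,|\ip{a}{W^\top\gamma}|\le C\sqrt N\,(p/\kappa+\#\cI')^{1/2}\|W^\top\gamma\|+|\zeta|\,|\Sigma^{1/2}\gamma| .
\end{equation}

\emph{Step 2: The size of $\zeta$.} As $\sum\xi_i\xi_i^\top\preceq I$, Lemma~\ref{l:cond}(ii) implies
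\[
|\E(\zeta\mid\cF)|^2\le\sum_{i\in\cI}\E(k_ia_i\mid\cF)^2\le\sum_{i\in\cI}\chi_n(W_i)^2 .
\]
We apply Lemma~\ref{l:max} conditionally on $\cF$ to the entries of $Kv$ and of $\xi_i$. Since $\Gamma_b^{-1}$ is bounded, this yields
\[
\E\Big(\sup_b|\zeta-\E(\zeta\mid\cF)|^2\,\Big|\,\cF\Big)\le C\sum_{i\in\cI}|\xi_i|^2\le Cp .
\]
Together with \eqref{eq:few}, we obtain $|\zeta|=O_P(\sqrt N\delta_n)$.

\emph{Step 3: The size of $\Sigma$.} Let $F=\sum_{i\in\cI}\one(X_i/h\in J)\,\xi_i\xi_i^\top$. By Lemma~\ref{l:cond}(i), $\E(F\mid\cF)\succeq c_1(I-\Sigma^{-1})$. By conditional independence,
\[
\E\big(|F-\E(F\mid\cF)|^2\mid\cF\big)\le\sum_{i\in\cI}|\xi_i|^4\le\kappa p .
\]
So $F+c_1\Sigma^{-1}\succeq(c_1/2)I$ with probability at least $1-4\kappa p/c_1^2$. We evaluate this inequality at $\Sigma^{1/2}\gamma$ and use \eqref{eq:J} and $\phi_i\le1$. For all $\gamma$ and all $b\in\cH$, we get
\[
\frac{c_1}2|\Sigma^{1/2}\gamma|^2\le\frac{nb}{c_0}\|W^\top\gamma\|^2+c_1|\gamma|^2 .
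\]
Insert this, Step 2 and \eqref{eq:few} into \eqref{eq:split}. For each fixed $\kappa$, the bound \eqref{eq:selfnorm} follows outside an event of probability at most $4\kappa p/c_1^2$. As $\kappa$ is arbitrary, \eqref{eq:selfnorm} is proved.
\end{proof}

\subsection{Orthogonality of the Residual}

The residual $r$ is asymptotically orthogonal to the directions in $\cL$ by the choice of $\tilde\gamma$. For the remaining directions this is automatic.

\begin{proposition}\label{p:orth}
We have $\sup_{\beta\in\cE}|\ip{R^\top\beta}{r}|=o_P(1)$.
\end{proposition}

\begin{proof}
The variables $r$ and $Ur$ are l.u.i., with $\mu_{r\pm}=0$ and $\mu_{Ur\pm}=\sigma^2_{U\Yt\pm}$. By Lemma~\ref{l:lln}(iii) and \eqref{eq:orth}, $\ip{V}{r}$ tends to zero and $\ip{U}{r}$ tends to a vector in $\cL^\perp$. By Proposition~\ref{p:design}, uniformly on $\cE$,
\[
|\ip{V^\top\theta+U^\top\gamma}{r}|\le o_P(1)|\beta|+C|\gamma^\perp|=o_P(1).
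\]
For every $M$, we also have
\[
|\ip{W^\top\gamma}{r}|\le M|\gamma^\perp|\,\ip{1}{|r|}+\|W^\top\gamma\|\,\|r\one(|W|>M)\| .
\]
By Proposition~\ref{p:design} and Lemma~\ref{l:lln}(i), the first term is $o_P(1)$ uniformly on $\cE$. With probability tending to one, the second is at most $C\|r\one(|W|>M)\|$. Let $M\to\infty$ and use \eqref{eq:tail}.
\end{proof}

\subsection{Convergence of the Leading Term}\label{sec:lead}

The leading term in \eqref{eq:identity} involves the covariates only through $\Yt$.

\begin{proposition}\label{p:clt}
The function $\cB(b)=b^{-\ell-1}\E\ip{a}{r}_b$ tends to $\cB$ as $b\to0$, and
\[
\sqrt{n\hat h}\,\big(\ip{a}{r}_{\hat h}-\hat h^{\ell+1}\cB(\hat h)\big)\tod\mathcal N(0,\cS^2).
\]
\end{proposition}

\begin{proof}
We have $\E\ip{a}{r}_b=\int K(u)a_b(u)\mu_r(ub)f(ub)\,du$ and
\[
\mu_r(x)=\mu^{(\ell+1)}_{\Yt\pm}\frac{x^{\ell+1}}{(\ell+1)!}+o(|x|^{\ell+1}).
\]
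So the first claim follows from \eqref{eq:a0}. Put $\varepsilon=r-\mu_r(X)$. By Lemma~\ref{l:max}, $\ip{a}{\mu_r(X)}$ differs from its mean $b^{\ell+1}\cB(b)$ by $O_P(h^{\ell+1}N^{-1/2})$. By Lemma~\ref{l:equi}, applied to the entries of $Kv$, and since $\Gamma_{\hat h}\toP\Gamma_0$,
\[
\sqrt{n\hat h}\,\ip{a}{\varepsilon}_{\hat h}=\frac1{\sqrt N}\sum_{i=1}^n(Ka_0)(X_i/h)\,\varepsilon_i+o_P(1).
\]
The summands are independent and centered. By \eqref{eq:a0}, the variance of the sum satisfies $\int(Ka_0)(u)^2\sigma^2_{\Yt}(uh)f(uh)\,du\to\cS^2$. For $\eta>0$, the Lindeberg sum is at most
\[
C\sup_{0<|x|\le h}\E\big(\varepsilon^2\one(|\varepsilon|>c\eta\sqrt N)\mid X=x\big).
\]
It tends to zero because $\varepsilon^2$ is l.u.i. The Lindeberg--Feller theorem completes the proof.
\end{proof}

\subsection{A Normal Component under Weak Convergence}

For the converse we condition on all large observations. The remaining ones still contribute a normal fluctuation, whatever values the large ones take.

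\begin{proposition}\label{p:lower}
Let the assumptions of Theorem~\ref{thm:lower} hold, and let $0<s<\cS_*$. There are $\sigma$-fields $\cF_n$, $\cF_n$-measurable variables $\bar\tau_n$ and $\sigma_n\ge s$, and variables $\Xi_n$ such that
\[
\frac{\sqrt N(\hat\tau_h-\bar\tau_n)}{\sigma_n}=\Xi_n+o_P(1),\qquad\sup_{x\in\R}\big|\IP(\Xi_n\le x\mid\cF_n)-\Phi(x)\big|\toP0 .
\]
\end{proposition}

\begin{proof}
Here $b=h$. Let $\nu$ be the measure in $(u,y,z)$ that equals $f_\pm\,du\otimes P_\pm$ on $0<\pm u\le1$. Under an integral with respect to $\nu$, the symbol $R$ means $(v(u),z)$. We only use levels $M$ for which $\{|z|=M\}$ and $\{|(y,z)|=M\}$ are null sets of $P_\pm$. This excludes countably many values. For the others, conditional moments truncated at $M$ converge by Assumption~\ref{a:weak}.

\emph{Step 1: The vector $\hat\omega=G^{-1}e_2$ converges in probability to $\omega=(\Gamma_0^{-1}e_2,0)$.} By Lemma~\ref{l:lln}(iii),
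\[
G\succeq\ip{R\one(|Z|\le M)}{R^\top}\toP G_M:=\int KRR^\top\one(|z|\le M)\,d\nu .
\]
The $(u,z)$-marginal of $\nu$ is the product $f_0\,du\otimes P_Z$. The support of $P_Z$ contains $p+1$ affinely independent points, so $G_M$ is positive definite for large $M$. Thus $G\succeq cI$ with probability tending to one. We have $R^\top\omega=a_0$ and $\int Ka_0f_0=0$. The product structure therefore gives $G_M\omega=P_Z(|z|\le M)\,e_2$, and so
\[
e_2^\top G^{-1}e_2\le e_2^\top G_M^{-1}e_2+o_P(1)=\frac{e_2^\top\omega}{P_Z(|z|\le M)}+o_P(1).
\]
Also $\omega^\top G\omega\toP e_2^\top\omega$, as this expression involves only $V$. Consequently,
\[
(\hat\omega-\omega)^\top G(\hat\omega-\omega)=e_2^\top G^{-1}e_2-2e_2^\top\omega+\omega^\top G\omega\le e_2^\top\omega\Big(\frac1{P_Z(|z|\le M)}-1\Big)+o_P(1).
\]
Let $M\to\infty$.

\emph{Step 2: Choice of the truncation level.} For $\alpha=(\alpha_0,\beta)$ with $\alpha_0\in\R$, define the quadratic form
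\[
\Psi_M(\alpha)=\int K^2a_0^2\,(\alpha_0y-R^\top\beta)^2\,\one(|(y,z)|\le M)\,d\nu .
\]
As $M\to\infty$, it increases to a limit $\Psi(\alpha)\in[0,\infty]$. For each $u$, we have $\int(y-v(u)^\top\theta-z^\top\gamma)^2dP_\pm\ge\Var_{P_\pm}(Y-Z^\top\gamma)$. By \eqref{eq:a0} and homogeneity, $\Psi(\alpha)\ge\cS_*^2\alpha_0^2>s^2\alpha_0^2$ if $\alpha_0\ne0$. If $\alpha_0=0$ and $\beta\neq0$, then $\Psi(\alpha)>0$, because $G_M$ is positive definite for large $M$ and $a_0$ is a non-zero polynomial on each side of zero. The increasing open sets $\{\Psi_M(\alpha)>s^2\alpha_0^2\}$ thus cover the unit sphere. By compactness, we can fix $M$ such that
\begin{equation}\label{eq:Psi}
\Psi_M(\alpha)>s^2\alpha_0^2\qquad\text{for all }\alpha\ne0 .
\end{equation}
In particular, $\Psi_M$ is positive definite. From now on, constants may depend on $M$.

\emph{Step 3: Conditioning.} Call unit $i$ large if $|X_i|\le h$ and $|(Y_i,Z_i)|>M$. Let $\cF_n$ be generated by the set of large units and their data. A unit is large with probability $O(h)$. Given $\cF_n$, the other $n(1+o_P(1))$ units are independent and follow the distribution of a unit conditioned on not being large. Define the linear map
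\[
\Delta(\alpha)=\sqrt N\Big(\ip{R}{\alpha_0Y-R^\top\beta}-\E\big(\ip{R}{\alpha_0Y-R^\top\beta}\mid\cF_n\big)\Big).
\]
The conditional expectation exists, as the contribution of the large units is $\cF_n$-measurable and that of the others is bounded. The large units cancel in $\Delta$. Each entry of the matrix of $\Delta$ is a sum of conditionally independent centered terms of size at most $CN^{-1/2}$, and its conditional variance is at most $CN^{-1}n\IP(|X|\le h)\le C$. So this matrix is $O_P(1)$.

In particular, $\bar G=\E(G\mid\cF_n)=G+o_P(1)$ is invertible with probability tending to one. Put $\bar\beta=\bar G^{-1}\E(\ip{R}{Y}\mid\cF_n)$, and $\bar\beta=0$ if $\bar G$ is singular. Let
\[
\bar\alpha=(1,\bar\beta),\qquad\bar\tau_n=e_2^\top\bar\beta,\qquad\sigma_n=\Psi_M(\bar\alpha)^{1/2},\qquad\Xi_n=\omega^\top\Delta(\bar\alpha/\sigma_n).
\]
We have no bound on $\bar\beta$, but \eqref{eq:Psi} gives $\sigma_n\ge s$ and $|\bar\alpha/\sigma_n|\le C$. If $G$ and $\bar G$ are invertible, then $\sqrt N\,G(\hat\beta-\bar\beta)=\Delta(\bar\alpha)$. By Step 1,
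\[
\sqrt N(\hat\tau_h-\bar\tau_n)/\sigma_n=\hat\omega^\top\Delta(\bar\alpha/\sigma_n)=\Xi_n+o_P(1).
\]
Finally, $\omega^\top\Delta(\alpha)$ is the centered sum of the terms $N^{-1/2}(Ka_0)(X_i/h)(\alpha_0Y_i-R_i^\top\beta)$ over the units that are not large. Uniformly in $|\alpha|\le C$, each term has conditional mean $O(hN^{-1/2})$ and conditional second moment $n^{-1}(\Psi_M(\alpha)+o(1))$. Hence $\Var(\Xi_n\mid\cF_n)\toP1$. The terms are bounded by $CN^{-1/2}$, so the Berry--Esseen theorem, applied conditionally on $\cF_n$, gives the last claim.
\end{proof}

\appendix

\section{Local Averages}

A \emph{weight function} is a product $\psi$ of $K$ or $K^2$ with a function that is a polynomial on each side of zero. It is bounded and vanishes outside $[-1,1]$, and it has bounded variation if $K$ has. We take the probability space to be complete, so that suprema over $b$ are measurable.

\begin{lemma}\label{l:max}
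Let $\psi$ be a weight function, and let $(X_i,A_i)$ be finitely many independent pairs of real random variables, not necessarily identically distributed. If the right-hand side is finite, then
\[
\E\sup_{b\in\cH}\Big|\sum_i\big(\psi(X_i/b)A_i-\E(\psi(X_i/b)A_i)\big)\Big|^2\le C\sum_i\E\big(A_i^2\one(|X_i|\le2h)\big),
\]
where $C$ depends only on $\psi$.
\end{lemma}

\begin{proof}
We may replace $A_i$ by $A_i\one(|X_i|\le2h)$. For $\cH=\{h\}$, the claim is a variance bound. Otherwise, let $s_i$ be independent random signs. By the symmetrization inequality \citep[Lemma 2.3.6]{VW96}, the left-hand side is at most $4\E\sup_b|\sum_is_i\psi(X_i/b)A_i|^2$. Condition on the data and order the units by $X_i$. Summation by parts bounds the sum, for every $b$, by $(\sup|\psi|+\mathrm{TV}(\psi))\max_j|\sum_{i\le j}s_iA_i|$, where $\mathrm{TV}$ is the total variation. By Doob's inequality, the maximum has conditional second moment at most $4\sum_iA_i^2$.
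\end{proof}

\begin{lemma}\label{l:lln}
Let $\psi$ be a weight function and $S_b=(nb)^{-1}\sum_i\psi(X_i/b)A_i$, where the $(X_i,A_i)$ are independent copies of $(X,A)$.
\begin{enumerate}
\item[(i)] $\limsup_n\E\sup_{b\in\cH}|S_b|\le C\limsup_{x\to0}\mu_{|A|}(x)$, where $C$ does not depend on $A$.
\item[(ii)] If $\mu_{A^2}$ is bounded near zero, then $S_b-\E S_b=O_P(N^{-1/2})$.
\item[(iii)] If $A$ is l.u.i.\ and $\mu_{A\pm}$ exist, then $S_b-\E S_b\toP0$ and
\[
\E S_b\to f_+\mu_{A+}\int_0^1\psi+f_-\mu_{A-}\int_{-1}^0\psi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $|S_b|\le CN^{-1}\sum_i|A_i|\one(|X_i|\le2h)$, and (ii) follows from Lemma~\ref{l:max}. For the first claim of (iii), apply (ii) to $A\one(|A|\le M)$ and (i) to $A\one(|A|>M)$, and let $M\to\infty$. The second follows from $\E S_b=\int\psi(u)\mu_A(ub)f(ub)\,du$.
\end{proof}

\begin{lemma}\label{l:equi}
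Let $\psi$ be a weight function. If $\mu_\varepsilon$ vanishes and $\mu_{\varepsilon^2}$ is bounded near zero, then
\[
\sum_{i=1}^n\big(\psi(X_i/\hat h)-\psi(X_i/h)\big)\varepsilon_i=o_P(\sqrt N).
\]
\end{lemma}

\begin{proof}
We may assume that $\psi$ has bounded variation, as otherwise $\hat h=h$. Then $\psi$ is the difference of two non-decreasing functions that vanish on $(-\infty,-1)$ and are constant on $(1,\infty)$. It suffices to treat one such function $\psi_1$. Write $\psi_1(u)=\int_0^{\sup\psi_1}\one(u\in H_t)\,dt$, where $H_t=\{\psi_1>t\}$ is a half-line with an endpoint $u_t\in[-1,1]$. Let $\eta\in(0,1)$ and $|b/h-1|\le\eta$. Up to its sign,
\[
\sum_i\big(\one(X_i/b\in H_t)-\one(X_i/h\in H_t)\big)\varepsilon_i
\]
is the sum of the $\varepsilon_i$ with $X_i$ in a subinterval of $[u_th-\eta h,u_th+\eta h]$. It is thus a difference of two partial sums of the units in this interval, ordered by $X_i$. Given the $X_i$, the $\varepsilon_i$ are independent and centered. By Doob's inequality, the supremum over $b$ of the absolute value has expectation at most $C\sqrt{\eta N}$. Integrate over $t$, note that $\IP(|\hat h/h-1|\le\eta)\to1$, and let $\eta\downarrow0$.
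\end{proof}

\section{Balance of the Covariates}

The first lemma is a variant of Lemma 1 of \citet{CLMMPS15}.

\begin{lemma}\label{l:shrink}
Let $\kappa>0$, and let $w_i\in\R^p$ be finitely many vectors. There are weights $\phi_i\in(0,1]$, depending measurably on these vectors, such that $\Sigma=I+\sum_i\phi_iw_iw_i^\top$ and $\xi_i=\sqrt{\phi_i}\,\Sigma^{-1/2}w_i$ satisfy
\[
\sum_i\xi_i\xi_i^\top=I-\Sigma^{-1},\qquad|\xi_i|^2\le\kappa,\qquad\sum_i(1-\phi_i)\le p/\kappa .
\]
\end{lemma}

\begin{proof}
On the matrices $A\succeq I$, consider the map
\[
A\mapsto I+\sum_i\frac{w_iw_i^\top}{1+w_i^\top A^{-1}w_i/\kappa}.
\]
It is continuous and increasing with respect to $\preceq$, and its values lie between $I$ and $I+\sum_iw_iw_i^\top$. Its iterates, started at $I$, therefore increase to a fixed point $\Sigma$, which is measurable as a limit. Set $\phi_i=(1+w_i^\top\Sigma^{-1}w_i/\kappa)^{-1}$. The first identity is then immediate, and $|\xi_i|^2=\kappa(1-\phi_i)$. Taking the trace gives $\kappa\sum_i(1-\phi_i)\le p$.
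\end{proof}

The second lemma turns smoothness of the distribution of $W$ given $X$ into a statement about $X$ given $W$.

\begin{lemma}\label{l:cond}
Let Assumptions~\ref{a:K}--\ref{a:f} and~\ref{a:Z}(b) hold. There are $c_1>0$, Borel sets $\cW_n\subset\R^p$ and Borel functions $\chi_n$ such that, for all large $n$, all $w\in\cW_n$ and all $b\in\cH$,
\begin{enumerate}
\item[(i)] $\IP\big(X/h\in J\mid W=w,\ |X|\le2h\big)\ge c_1$,
\item[(ii)] $\big|\E\big(K(X/b)a_b(X/b)\mid W=w,\ |X|\le2h\big)\big|\le\chi_n(w)$,
\item[(iii)] $\E\big(\chi_n(W)^2\one(W\in\cW_n,\ |X|\le2h)\big)+\IP\big(W\notin\cW_n,\ |X|\le2h\big)\le Ch^{2\ell+3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $q_x(w)\ge0$ jointly measurable and put $\bar q(w)=\int_{-2}^2q_{uh}(w)f(uh)\,du$. Then
\[
\IP(W\in dw,\ |X|\le2h)=h\,\bar q(w)\,Q(dw).
\]
Given $W=w$ and $|X|\le2h$, the variable $X/h$ has the density $q_{uh}(w)f(uh)/\bar q(w)$ on $[-2,2]$. By Assumption~\ref{a:Z}(b), we can write $q_{uh}(w)=\pi_w(u)+\rho_{uh}(w)$. Here $\pi_w\in\cP$ has both limits at zero equal to one, and $\|\rho_x\|_{L^2(Q)}\le C|x|^{\ell+1}$. Set
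\[
L(w)=\int_{-2}^2|\pi_w(u)|\,du,\qquad D(w)=\int_{-2}^2|\rho_{uh}(w)|\,du .
\]
Minkowski's inequality gives $\int D^2dQ\le Ch^{2\ell+2}$. All norms on the finite-dimensional space $\cP$ are equivalent, so $L(w)\ge c$ and $\int_J|\pi_w|\ge cL(w)$. Near zero, $f$ lies between two positive constants. Since $|\pi_w|-|\rho|\le q\le|\pi_w|+|\rho|$, we obtain
\[
cL(w)-CD(w)\le\int_Jq_{uh}(w)f(uh)\,du\le\bar q(w)\le C\big(L(w)+D(w)\big).
\]
Let $\cW_n=\{w:D(w)\le c_2L(w)\}$, with $c_2>0$ so small that the left-hand side is at least $cL(w)/2$ on this set. Then (i) holds, and $\bar q\ge c$ on $\cW_n$.

The function $u\mapsto\pi_w(ub/h)$ belongs to $\cP$ and has no jump. By \eqref{eq:repro} and a substitution, $\int(Ka_b)(uh/b)\,\pi_w(u)f(uh)\,du=0$. So only $\rho$ contributes to the expectation in (ii), and (ii) holds with $\chi_n=CD/\bar q$ on $\cW_n$.

The first term in (iii) is now at most $Ch\int_{\cW_n}D^2/\bar q\;dQ\le Ch^{2\ell+3}$. Outside $\cW_n$ we have $D>c_2L\ge c$, and therefore $\bar q\le CD\le CD^2$. Hence the second term is at most $Ch\int D^2dQ\le Ch^{2\ell+3}$.
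\end{proof}

\begin{thebibliography}{99}

\bibitem[Arai et~al.(2021)]{AOS21}
Arai Y, Otsu T, Seo MH (2021) Regression discontinuity design with potentially many covariates. arXiv:2109.08351

\bibitem[Armstrong and Koles\'ar(2018a)]{AK18a}
Armstrong TB, Koles\'ar M (2018a) Optimal inference in a class of regression models. Econometrica 86(2):655--683

\bibitem[Armstrong and Koles\'ar(2018b)]{AK18b}
Armstrong TB, Koles\'ar M (2018b) A simple adjustment for bandwidth snooping. The Review of Economic Studies 85(2):732--765

\bibitem[Calonico et~al.(2014)]{CCT14}
Calonico S, Cattaneo MD, Titiunik R (2014) Robust nonparametric confidence intervals for regression-discontinuity designs. Econometrica 82(6):2295--2326

\bibitem[Calonico et~al.(2019)]{CCFT19}
Calonico S, Cattaneo MD, Farrell MH, Titiunik R (2019) Regression discontinuity designs using covariates. The Review of Economics and Statistics 101(3):442--451

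\bibitem[Chen et~al.(2026)]{CKW26}
Chen X, Kiesel JW, Woody JR (2026) Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561

\bibitem[Cohen et~al.(2015)]{CLMMPS15}
Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. In: Innovations in Theoretical Computer Science. arXiv:1408.5099

\bibitem[Fan and Gijbels(1996)]{FG96}
Fan J, Gijbels I (1996) Local Polynomial Modelling and Its Applications. Chapman \& Hall, London

\bibitem[Freedman(2008)]{F08}
Freedman DA (2008) On regression adjustments to experimental data. Advances in Applied Mathematics 40(2):180--193

\bibitem[Fr\"olich and Huber(2019)]{FH19}
Fr\"olich M, Huber M (2019) Including covariates in the regression discontinuity design. Journal of Business \& Economic Statistics 37(4):736--748

\bibitem[Gerard et~al.(2020)]{GRR20}
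Gerard F, Rokkanen M, Rothe C (2020) Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. Quantitative Economics 11(3):839--870

\bibitem[Hahn et~al.(2001)]{HTV01}
Hahn J, Todd P, Van der Klaauw W (2001) Identification and estimation of treatment effects with a regression-discontinuity design. Econometrica 69(1):201--209

\bibitem[Imbens and Kalyanaraman(2012)]{IK12}
Imbens G, Kalyanaraman K (2012) Optimal bandwidth choice for the regression discontinuity estimator. The Review of Economic Studies 79(3):933--959

\bibitem[Kramer and Krei\ss(2023)]{KK23}
Kramer P, Krei\ss{} A (2023) Estimating average treatment effects in regression discontinuity designs with covariates under minimal assumptions. arXiv:2310.08976

\bibitem[Krei\ss{} and Rothe(2023)]{KR23}
Krei\ss{} A, Rothe C (2023) Inference in regression discontinuity designs with high-dimensional covariates. The Econometrics Journal 26(2):105--123

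\bibitem[Ma et~al.(2026)]{MSY26}
Ma J, Sasaki Y, Yu Z (2026) Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249

\bibitem[Maronna(1976)]{M76}
Maronna RA (1976) Robust M-estimators of multivariate location and scatter. The Annals of Statistics 4(1):51--67

\bibitem[Noack et~al.(2021)]{NOR21}
Noack C, Olma T, Rothe C (2021) Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942, revised July 2026

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer, New York

\bibitem[White(1980)]{W80}
White H (1980) A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. Econometrica 48(4):817--838

\end{thebibliography}

\end{document}
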